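# THE SECOND ORDER EKELAND PRINCIPLE FOR POLYNOMIAL FUNCTIONS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the real Banach spaces on which every continuous polynomial bounded from below has a minimizing Palais–Smale sequence that satisfies the second order condition uniformly in the direction. They are exactly the spaces which admit, for every $p<2$, an equivalent $p$-smooth norm. A single such norm suffices in degree $d$ when $(d-2)(2-p)\le 4$. In particular, polynomials of degree at most six have this property in every Banach space. For even $d$ and infinite-dimensional $L^p$, $1\le p<2$, the inequality is also necessary.

*Mathematics Subject Classification.* 46G25, 46B20, 49J45, 58E30.

*Key words and phrases.* Polynomial functions, Ekeland's variational principle, second order condition, martingale type.

## 1. Introduction

Let $X$ be a real Banach space, and let $f:X\to\mathbb R$ be a $C^2$-function with $f^*:=\inf_X f>-\infty$. Given $\epsilon>0$, we call $x\in X$ an *$\epsilon$-point* of $f$ if

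$$f(x)\le f^*+\epsilon,\qquad \|f'(x)\|\le\epsilon,\qquad f''(x)(v,v)\ge-\epsilon\|v\|^2\quad\text{for all }v\in X. \tag{1.1}$$

We say that $f$ *satisfies the second order principle* if it has $\epsilon$-points for every $\epsilon>0$.

Ekeland's principle [4] gives the first two inequalities in any Banach space. The third involves the geometry of $X$. For $1\le p\le2$, call $X$ *$p$-smoothable* if it has an equivalent norm such that, for some $K$,

$$\|x+v\|^p+\|x-v\|^p\le2\|x\|^p+K\|v\|^p\quad\text{for all }x,v\in X. \tag{1.2}$$

Every space is $1$-smoothable. Let $p(X)$ be the supremum of the admissible exponents. The theorem of Borwein and Preiss [1] gives (1.1) for every $f$ when $X$ is $2$-smoothable, for instance when $X$ is a Hilbert space.

Nguyen Thi Thao [10] showed that more can be said about polynomials. On $\mathbb R^n$, when the infimum is not attained, second order minimizing sequences can be chosen on the tangency curve. On $\mathbb R^2$ the Hessian can even be made positive semidefinite. Here we ask to what extent polynomials are free of the geometric hypothesis in the Borwein–Preiss theorem. For continuous polynomials bounded from below, the answer is as follows.

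- If $X$ is $p$-smoothable and $(d-2)(2-p)\le4$, the principle holds in degree at most $d$ (Theorem 3.1). So it holds up to degree six in every Banach space.
- If $p(X)<2$, it fails for a polynomial of degree at most $440/(2-p(X))$ (Theorem 3.2). Thus **it holds for all polynomials on $X$ if and only if $p(X)=2$.**
- On an infinite-dimensional $L^p$, $1\le p<2$, it holds up to the even degree $d$ if and only if $(d-2)(2-p)\le4$ (Corollary 4.2).

In a general space the critical degree is determined only up to an absolute factor. The counterexamples concern the uniform condition (1.1). This is the condition furnished by [1], and it corresponds to the eigenvalue formulation in [10, Corollary 3.9].

Converses of smooth variational principles have been studied by Fabian, Hájek and Vanderwerff [5]; see also [2]. Recently Wang [13] characterized martingale type $2$ by the density of Lipschitz smooth points of continuous convex functions. In those results the test functions may be nonsmooth, whereas ours must be polynomials. Nonsmooth norms also appear in second order algorithms [6], under a Lipschitz bound on $f''$. Among polynomials bounded from below, only those of degree at most two satisfy such a bound globally.

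The main point of the paper is Theorem 3.2. Pisier's theory [11] supplies a tree of functionals in $X^*$. We build a polynomial whose near-minimizers single out a vertex or an edge of this tree, and we show that neither position is compatible with (1.1). The term that enforces this concentration is modelled on the quadratic form of Motzkin and Straus [9].

## 2. Smoothness and martingales

In this section $X$ is infinite-dimensional. For a finite set $A\subset X$, let $A^\perp\subset X^*$ be its annihilator.

Let $\gamma_N(X)$ be the least constant such that

$$\mathbb E\|D_1+\dots+D_N\|^2\le\gamma_N^2\sum_{j=1}^N\mathbb E\|D_j\|^2$$

for all mean zero $X$-valued martingale difference sequences on finite probability spaces. The sequence $\gamma_N\ge1$ is nondecreasing, and grouping terms gives $\gamma_{MN}\le\gamma_M\gamma_N$.

**Theorem 2.1** ([11, Section 3]; see also [12, Sections 4 and 5]).

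(i) *If $\gamma_n(X)$ is bounded, then $X$ is $2$-smoothable.*

(ii) *If $\gamma_n(X)=O(n^{1/s-1/2})$ with $1<s\le2$, then $X$ is $p$-smoothable for every $1\le p<s$.*

Let $T$ be the tree of finite sequences of signs, with its graph distance. A node $\nu$ has length $|\nu|$ and two children $\nu+$ and $\nu-$. A *dyadic martingale of length $N$* is a family $(m_\nu)_{|\nu|\le N}$ with $m_{\nu\pm}=m_\nu\pm\Delta_\nu$. Along a uniformly random branch it gives a martingale $m_0,\dots,m_N$. Its *energy* is

$$\mathcal V(m):=\sum_{|\nu|<N}2^{-|\nu|}\|\Delta_\nu\|^2.$$

Let $B(A,N)$ be the supremum of the energies of dyadic martingales of length $N$ with values in the unit ball of $A^\perp$. Clearly $B(A,N)\le N$.

**Lemma 2.2.** *For every finite $A\subset X$ and every $N\ge2$,*

$$B(A,N)\ge\tfrac1{172}N^{2/p(X)-1}.$$

*If $X$ is not $2$-smoothable, then $B(A,N)\to\infty$ as $N\to\infty$.*

*Proof.* We use standard stopping and symmetrization arguments. Put $B=B(A,N)$ and $X_A=X/\operatorname{span}A$, so that $X_A^*=A^\perp$.

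Let $m$ be any dyadic martingale of length $N$ in $A^\perp$, and let $m^*=\max_j\|m_j\|$. For $i\in\mathbb Z$, let $\theta_i$ be the first time at which one of the two possible next values has norm greater than $2^i$. Put $\theta_i=N$ if there is no such time. The steps between $\theta_{i-1}$ and $\theta_i$ take place in the ball of radius $2^i$. Their contribution to the energy is therefore at most

$$4^iB\,\mathbb P(\theta_{i-1}<N)\le2\cdot4^iB\,\mathbb P(m^*>2^{i-1}).$$

Summation and Doob's inequality give

$$\mathcal V(m)\le\tfrac{32}3B\,\mathbb E(m^*)^2\le43B\,\mathbb E\|m_N\|^2.$$

By duality and the Cauchy–Schwarz inequality, every dyadic martingale $S$ of length $N$ in $X_A$ with $S_0=0$ satisfies

$$\mathbb E\|S_N\|^2\le43B\,\mathcal V(S). \tag{2.1}$$

Define convex functions $b_j:X_A\to[0,\infty]$ by $b_0(x)=\|x\|^2$ and

$$b_{j+1}(x)=\sup_v\left\{\tfrac12b_j(x+v)+\tfrac12b_j(x-v)-43B\|v\|^2\right\}.$$

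Then (2.1) says that $b_N(0)=0$. If $D$ has mean zero and takes finitely many values, and $D'$ is an independent copy, then

$$\mathbb E\,b_j(x+D)\le\mathbb E\,b_j(x+D-D')\le b_{j+1}(x)+172B\,\mathbb E\|D\|^2.$$

Applying this conditionally $N$ times, we get $\gamma_N(X_A)^2\le172B$.

Since $X$ is isomorphic to the sum of $X_A$ and a finite-dimensional space, $X$ is $p$-smoothable whenever $X_A$ is. Suppose that $\gamma_N(X_A)=N^\beta$ with $\beta<1/p(X)-1/2$. Submultiplicativity gives $\gamma_n(X_A)\le(Nn)^\beta$ for all $n$, and Theorem 2.1(ii) contradicts the definition of $p(X)$. This proves the first assertion. The second follows from Theorem 2.1(i). □

We next use Mazur's method of constructing basic sequences to transfer functions to $X$. A sequence $E_0,E_1,\dots$ of finite-dimensional subspaces of $X^*$ is *admissible* if there are finite subsets $A_0\subset A_1\subset\cdots$ of the unit ball of $X$ such that

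$$\|\xi\|\le2\max_{A_j}|\xi|\quad\text{for }\xi\in E_0+\dots+E_j,\qquad E_{j+1}\subset A_j^\perp.$$

Once $E_0,\dots,E_j$ are chosen, a suitable $A_j$ exists by compactness. Let $Z$ be the $\ell_1$-sum of the spaces $E_j^*$, which we call its *blocks*. Define a bounded operator

$$Q:X\to Z,\qquad Qx=\big((j+1)^{-2}\,x|_{E_j}\big)_{j\ge0}.$$

**Lemma 2.3.** *Let $(E_j)$ be admissible, let $F\in C^2(Z)$ be bounded from below, and put $f=F\circ Q$. Then $f^*=\inf_ZF$. If $u\in Z$ is supported in the blocks $0,\dots,J$, then the second and third inequalities in (1.1) imply, respectively,*

$$|F'(Qx)u|\le5\epsilon(J+1)^2\|u\|,\qquad F''(Qx)(u,u)\ge-25\epsilon(J+1)^4\|u\|^2. \tag{2.2}$$

*Proof.* Let $n\ge J$ and $\xi=\xi_0+\dots+\xi_n$ with $\xi_j\in E_j$. Evaluation on $A_j$ gives $\|\xi_0+\dots+\xi_j\|\le2\|\xi\|$, so $\|\xi_j\|\le4\|\xi\|$. Hence the functional $\xi\mapsto\sum_j(j+1)^2u_j(\xi_j)$ is well defined and has norm at most $4(J+1)^2\|u\|$.

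By Helly's lemma it is represented by some $v_n\in X$ with $\|v_n\|\le5(J+1)^2\|u\|$. The vectors $Qv_n$ and $u$ agree in the blocks $0,\dots,n$, so $Qv_n\to u$. Thus $Q$ has dense range, and testing (1.1) on $v_n$ gives (2.2). □

## 3. Polynomial functions on Banach spaces

**Theorem 3.1.** *Let $X$ be $p$-smoothable and let $(d-2)(2-p)\le4$. Then every continuous polynomial $f$ on $X$ of degree at most $d$ which is bounded from below satisfies the second order principle.*

*Proof.* We may assume that $d\ge6$ and that the norm satisfies (1.2). The function $\psi(x)=\log(1+\|x\|^p)$ is $2$-Lipschitz. By the concavity of the logarithm,

$$\psi(x+v)+\psi(x-v)-2\psi(x)\le\frac{K\|v\|^p}{1+\|x\|^p}.$$

Let $\theta,\eta,\sigma\in(0,1)$ and $g=f+\eta\psi$. Ekeland's principle gives a point $x$ with $g(x)\le\inf g+\sigma$ and $g(z)\ge g(x)-\sigma\|z-x\|$ for all $z$. Hence

$$f(x)\le\inf g+\sigma,\qquad\|f'(x)\|\le2\eta+\sigma.$$

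Since $g$ is coercive, $R:=\max(1,\|x\|)$ is at most a constant $R_\eta$ that does not depend on $\sigma$.

Let $\|v\|=1$ and $0<t\le1$. The almost minimality of $x$ and Taylor's formula give

$$-2\sigma-\eta Kt^pR^{-p}\le f(x+tv)+f(x-tv)-2f(x)\le t^2f''(x)(v,v)+CR^{d-4}t^4,$$

where $C$ depends only on $f$. With $t=\theta R^{2-d/2}$ this becomes

$$f''(x)(v,v)\ge-C\theta^2-\eta K\theta^{p-2}R^{((d-2)(2-p)-4)/2}-2\sigma\theta^{-2}R_\eta^{d-4}.$$

The exponent of $R$ in the middle term is nonpositive, and $\inf g\to f^*$ as $\eta\to0$. Choosing first $\theta$, then $\eta$, then $\sigma$ small enough, we obtain (1.1). □

**Theorem 3.2.** *Let $X$ be a Banach space with $p(X)<2$. Then there is a nonnegative continuous polynomial on $X$, of degree at most $440/(2-p(X))$, which does not satisfy the second order principle.*

Put $r=4/3$, $L=\lceil p(X)/(2-p(X))\rceil$ and $N_k=2^{L(k+15)}$ for $k\ge1$. By Lemma 2.2,

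$$B(A,N_k)\ge100\cdot2^k \tag{3.1}$$

for every finite $A$. Divide $T$ into the *stages*

$$T_k=\{\nu:\ N_1+\dots+N_{k-1}\le|\nu|<N_1+\dots+N_k\}.$$

We choose an admissible sequence as follows.

- $E_0$ is any line.
- Put $B_k=B(A_{2k-2},N_k)$. The space $E_{2k-1}$ is spanned by the values of a dyadic martingale $m^k$ of length $N_k$ in the unit ball of $A_{2k-2}^\perp$, with $\mathcal V(m^k)\ge\frac34B_k$.
- $E_{2k}\subset A_{2k-1}^\perp$ is $2$-isomorphic to $\ell_2(T_k)$. It exists by Dvoretzky's theorem [3].

Write $Z=Z'\oplus Z''$, where $Z'$ consists of block $0$ and the odd blocks. We identify block $2k$ with $\mathbb R^{T_k}$ so that $|y|_2\le\|y\|\le2|y|_2$ on it. Points of $Z$ are written $(z,y)$, with $z\in Z'$ and $y=(y_\nu)_{\nu\in T}\in Z''$.

**Claim 3.3.** *There are functionals $\xi_\nu$ on $Z'$ and numbers $\delta_\nu\ge0$ such that, for all $k$ and all $\nu\in T_k$:*

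(a) $0<\|\xi_\nu\|\le2r^{-k}$;

(b) *$\delta_\nu\le2^{-k}/100$, and the sum of the $\delta_\lambda$ over the part of any branch in $T_k$ is at most $5$;*

(c) *for each $z\in Z'$, the node $\nu$ has a child $\mu$ with $|\xi_\nu(z)|\le(1+\delta_\nu)|\xi_\mu(z)|$;*

(d) *there is $u\in Z'$, supported in the blocks $0$ and $2k-1$, such that $\|u\|\le3$, $\xi_\nu(u)=0$ and $|\xi_{\nu\pm}(u)|\ge(9/8)^{k/2}\sqrt{\delta_\nu}$.*

*Proof.* Stop $m^k$ as soon as the accumulated sum of the $\|\Delta_\nu\|^2$ reaches $4B_k$. This happens with probability at most $1/4$, and the energy of the martingale issuing from any node is at most $B_k$. The stopped martingale therefore has energy $V\ge B_k/2$. From now on $\Delta_\nu$ denotes its increments. Since $\|\Delta_\nu\|\le1$, the numbers $\delta_\nu=\|\Delta_\nu\|^2/B_k$ satisfy (b).

Let $V_\nu\le B_k$ be the energy of the stopped martingale issuing from $\nu$, and put

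$$R_\nu=r^k\Big(2-\frac{V_\nu}{2V}\Big)\in[r^k,2r^k].$$

The identity $V_\nu=\|\Delta_\nu\|^2+\frac12(V_{\nu+}+V_{\nu-})$ gives

$$\tfrac12(R_{\nu+}+R_{\nu-})\le(1+\delta_\nu)R_\nu. \tag{3.2}$$

The stage $T_k$ is a disjoint union of copies of the tree $\{|\nu|<N_k\}$. Place $\Delta_\nu,\delta_\nu,R_\nu$ on each copy. The terminal value $2r^k$ of $R$ equals the initial value $\frac32r^{k+1}$ of the next stage, so (3.2) holds throughout $T$.

Let $\ell_\emptyset\in E_0$ have norm one, and define $\ell_{\nu\pm}=\ell_\nu\pm\Delta_\nu$ as functionals on $Z'$. The component of $\ell_\nu$ on each odd block is a difference of two vectors of norm at most one. Hence $1\le\|\ell_\nu\|\le2$. Put $\xi_\nu=\ell_\nu/R_\nu$. Then (a) is clear, and (c) follows from (3.2) and $\ell_\nu=\frac12(\ell_{\nu+}+\ell_{\nu-})$.

For (d), take a unit vector $u'$ in block $2k-1$ with $\Delta_\nu(u')=\|\Delta_\nu\|$, and the vector $u_0$ in block $0$ with $\ell_\emptyset(u_0)=1$. Then $u=u'-\ell_\nu(u')u_0$ satisfies $\xi_\nu(u)=0$ and $|\xi_{\nu\pm}(u)|\ge\sqrt{B_k\delta_\nu}/(2r^k)$. It remains to use (3.1) and $2/r^2=9/8$. □

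*Proof of Theorem 3.2.* There are five steps.

**Step 1. Construction of the polynomial.** For $\nu\in T_k$ put

$$t_\nu=k^{-2}\Big(\delta_\nu+\frac1{N_k}\Big),\qquad\tau_\nu=2\sup\sum_\lambda t_\lambda,$$

where the supremum is over the infinite descending paths starting at $\nu$. By Claim 3.3(b),

$$\frac1k\le\tau_\nu\le\frac{24}k,\qquad\tau_{\nu\pm}\le\tau_\nu-2t_\nu. \tag{3.3}$$

Let $e=54L$, and define the following functions of $z$:

$$\varphi_\nu=\frac1{1+\xi_\nu^2},\qquad\sigma_\nu=\sum_{\operatorname{dist}(\lambda,\nu)\le2}\xi_\lambda^2,\qquad\Lambda_\nu=N_{k+1}^{18}(1+\xi_\nu^2)(r^{-k}+\sigma_\nu)^e.$$

For distinct nodes define $a_{\mu\nu}=a_{\nu\mu}$ by

$$a_{\mu\nu}=\begin{cases}t_\nu-3\delta_\nu\varphi_\nu&\text{if }\mu\text{ is a child of }\nu,\\ 1&\text{if }\operatorname{dist}(\mu,\nu)\ge2.\end{cases}$$

Finally, put $w_\nu=\Lambda_\nu(z)y_\nu^2$, $W=\sum_\nu w_\nu$ and

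$$F(z,y)=(W-1)^2+\sum_\nu(\varphi_\nu+\tau_\nu)w_\nu+\sum_{\{\mu,\nu\}}a_{\mu\nu}w_\mu w_\nu. \tag{3.4}$$

The last sum runs over unordered pairs of distinct nodes.

The functions $\Lambda_\nu$ and $\varphi_\nu\Lambda_\nu$ are polynomials of degree at most $2e+2$. By Claim 3.3(a) and $r^3>2$, they are bounded on the unit ball uniformly in $\nu$. Also $\sum y_\nu^2\le\|y\|^2$. Hence $F$ is a continuous polynomial. Since $L\le2/(2-p(X))$,

$$\deg F\le4e+8=216L+8\le\frac{440}{2-p(X)}.$$

The terms containing $-3\delta_\nu\varphi_\nu$ have total absolute value at most $\frac1{50}W\sum\varphi_\nu w_\nu$. This is at most $\frac12\sum\varphi_\nu w_\nu$ if $W\le25$, and at most $\frac12(W-1)^2$ otherwise. Thus

$$2F\ge(W-1)^2+\sum_\nu(\varphi_\nu+\tau_\nu)w_\nu+\sum_{\{\mu,\nu\}:\ \operatorname{dist}(\mu,\nu)\ge2}w_\mu w_\nu\ge0. \tag{3.5}$$

If $w_\nu=1$ and all the other $w_\lambda$ vanish, then $F=\varphi_\nu+\tau_\nu$. By (3.3) and $\xi_\nu\ne0$, this can be made arbitrarily small. So $\inf F=0$.

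Suppose that $F\circ Q$ has an $\epsilon$-point $x$ with $\epsilon$ very small. We derive a contradiction at $(z,y)=Qx$. Below, $o(\cdot)$ refers to $\epsilon\to0$, and all implied constants are independent of $\epsilon$ and $x$.

**Step 2. Concentration.** By (3.5), $W=1+o(1)$. Let $\nu\in T_k$ be a node with the largest $w_\nu$. Each node has at most three neighbours, so $W^2\le4w_\nu W+4\epsilon$. Therefore

$$w_\nu\ge\tfrac15,\qquad\varphi_\nu+\tau_\nu\le10\epsilon,\qquad\sum_{\operatorname{dist}(\lambda,\nu)\ge2}w_\lambda\le10\epsilon. \tag{3.6}$$

In particular $|\xi_\nu(z)|>1$, and $k\to\infty$ as $\epsilon\to0$. Put $\omega=N_k^{-3}$. Then $\omega=o(t_\lambda)$ when $\lambda$ is $\nu$ or its parent.

Call a node *near* if its distance from $\nu$ is at most $2$. Near nodes lie in $T_{k-1}\cup T_k\cup T_{k+1}$ and satisfy $\sigma_\lambda>1$. For $u\in Z'$ with $\|u\|\le3$, let $\partial_u$ denote differentiation along $u$ with $y$ fixed. By Claim 3.3(a), both $\partial_u\Lambda_\lambda$ and $\partial_u^2\Lambda_\lambda$ are $O(\Lambda_\lambda)$, uniformly over all nodes. Consequently

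$$\begin{gathered}\Lambda_\lambda\ge\omega^{-6}\quad\text{and}\quad\partial_u\Lambda_\lambda=O(\Lambda_\lambda)\quad\text{for near }\lambda,\\ \sum_{\lambda\in T}\big(|\partial_uw_\lambda|+|\partial_u^2w_\lambda|\big)=O(1).\end{gathered} \tag{3.7}$$

The rest of the proof uses no other estimate on the $\Lambda_\lambda$.

**Step 3. Variations of $y$.** Let

$$c_\lambda=2(W-1)+\varphi_\lambda+\tau_\lambda+\sum_{\kappa\ne\lambda}a_{\lambda\kappa}w_\kappa$$

be the derivative of (3.4) with respect to $w_\lambda$. Then

$$\frac{\partial F}{\partial y_\lambda}=2\Lambda_\lambda y_\lambda c_\lambda,\qquad\frac{\partial^2F}{\partial y_\lambda^2}=2\Lambda_\lambda(c_\lambda+4w_\lambda).$$

For near $\lambda$, (2.2) shows that the first expression is $O(k^2)$ and the second is at least $-O(k^4)$. Call a near node *heavy* if $w_\lambda\ge\omega$, and *light* otherwise. By (3.7),

$$|c_\lambda|\le\omega^2\ \text{ for heavy }\lambda,\qquad c_\lambda\ge-5\omega\ \text{ for light }\lambda. \tag{3.8}$$

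Let $\mu\ne\pi$ be heavy. Let $h\in Z''$ have the coordinates

$$h_\mu=\frac1{2\Lambda_\mu y_\mu},\qquad h_\pi=-\frac1{2\Lambda_\pi y_\pi},$$

all others being zero. The derivatives of $w_\mu$ and $w_\pi$ along $h$ are $1$ and $-1$. We have $\|h\|\le2\omega^{5/2}$ and

$$F''(h,h)=-2a_{\mu\pi}+\frac{c_\mu}{2w_\mu}+\frac{c_\pi}{2w_\pi}=-2a_{\mu\pi}+O(\omega). \tag{3.9}$$

Now (2.2) and (3.8) give

$$a_{\mu\pi}\le\omega. \tag{3.10}$$

Thus any two heavy nodes are adjacent. Since $T$ has no triangles, the heavy nodes are either $\nu$ alone, or $\nu$ and one of its neighbours.

For any adjacent nodes $\mu,\pi$, we also have the following identity between functions on $Z$:

$$c_\mu-c_\pi=\varphi_\mu-\varphi_\pi+\tau_\mu-\tau_\pi+a_{\mu\pi}(w_\pi-w_\mu)+\sum_\kappa(a_{\mu\kappa}-a_{\pi\kappa})w_\kappa. \tag{3.11}$$

Here $\kappa$ runs over the other neighbours of $\mu$ and $\pi$, of which there are at most four. In both cases below, all of them are light.

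**Step 4. The case of one heavy node.** By (3.6), $w_\nu=1+o(1)$. Claim 3.3(c) gives a child $\mu$ of $\nu$ with $\varphi_\mu\le(1+\delta_\nu)^2\varphi_\nu$. From (3.3) and (3.11),

$$c_\mu-c_\nu\le(2\delta_\nu+\delta_\nu^2)\varphi_\nu-2t_\nu+(1+o(1))(t_\nu-3\delta_\nu\varphi_\nu)+O(\omega)\le-\tfrac12t_\nu.$$

But (3.8) gives $c_\mu-c_\nu\ge-6\omega$. This is a contradiction.

**Step 5. The case of two heavy nodes.** Let them be $\pi$ and its child $\mu$. One of them is $\nu$. Write $\delta=\delta_\pi$, $t=t_\pi$ and $a=a_{\mu\pi}=t-3\delta\varphi_\pi$. By (3.10), $0<t\le6\delta\varphi_\pi$. Since $t\ge\delta/k^2$, we get

$$\delta>0,\qquad\varphi_\pi\ge\frac1{6k^2},\qquad|a|\le3\delta\varphi_\pi,\qquad\omega=o(\delta\varphi_\pi). \tag{3.12}$$

As $\delta=o(1)$, it follows from (3.8) and (3.11) that

$$\varphi_\mu-\varphi_\pi=\tau_\pi-\tau_\mu+o(\varphi_\pi).$$

Here $0\le\tau_\pi-\tau_\mu=o(1)$, and one of $\varphi_\mu,\varphi_\pi$ is at most $10\epsilon$. Hence $1/(12k^2)\le\varphi_\mu\le1/2$, and in particular $|\xi_\mu(z)|\ge1$.

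Let $u$ be given by Claim 3.3(d) for the node $\pi$. Then $\partial_u\varphi_\pi=\partial_ua=0$, while

$$|\partial_u\varphi_\mu|=2\varphi_\mu^2\,|\xi_\mu(z)|\,|\xi_\mu(u)|\ge c\,k^{-4}(9/8)^{k/2}\sqrt\delta$$

for an absolute constant $c>0$.

We compute $F''$ on the plane spanned by $u$ and the vector $h$ of Step 3. The first two derivatives of the $\varphi_\lambda$ are uniformly bounded, so (3.7) gives $F''(u,u)=O(1)$. By (3.9) and (3.12), $F''(h,h)=O(\delta)$. Next, keep $h$ fixed and differentiate

$$F'h=2\Lambda_\mu y_\mu h_\mu c_\mu+2\Lambda_\pi y_\pi h_\pi c_\pi$$

along $u$. Using (3.7), (3.8), (3.11) and (3.12), we find

$$F''(u,h)=\partial_u(c_\mu-c_\pi)+O(\omega^2)=\partial_u\varphi_\mu+O(\delta).$$

For a suitable choice of sign, the vector $v=u\pm\delta^{-1/2}h$ therefore satisfies

$$F''(v,v)\le O(1)-2c\,k^{-4}(9/8)^{k/2}.$$

On the other hand, $\|v\|\le4$ and $v$ is supported in the blocks $0,\dots,2k+2$. So (2.2) gives $F''(v,v)\ge-O(k^4)$, which is impossible for large $k$.

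Hence $F\circ Q$ has no $\epsilon$-point when $\epsilon$ is small enough. □

**Corollary 3.4.** *Every continuous polynomial bounded from below on a real Banach space $X$ satisfies the second order principle if and only if $p(X)=2$. Those of degree at most six satisfy it whatever $X$ is.*

*Proof.* If $p(X)=2$, Theorem 3.1 applies to every degree. If $p(X)<2$, use Theorem 3.2. The last assertion is Theorem 3.1 with $p=1$. □

## 4. Polynomial functions on $L^p$

For the classical spaces, a different construction shows that the bound in Theorem 3.1 is exact. We say that $X^*$ *contains $\ell_q^n$ uniformly* if, for some $K$ and all $n$, it has a subspace $K$-isomorphic to $\ell_q^n$.

**Theorem 4.1.** *Let $1\le p<2$ and $1/p+1/q=1$. Assume that $X^*$ contains $\ell_q^n$ uniformly, and let $d$ be even with $(d-2)(2-p)>4$. Then there is a nonnegative continuous polynomial $f$ on $X$, of degree at most $d$, such that at every $x$ with $f(x)\le f^*+1$ there is $v\in X$ with*

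$$f''(x)(v,v)<-\|v\|^2.$$

*Proof.* Write $d=2e+4$ and $m=\lfloor e/2\rfloor$. The hypothesis implies $e\ge2$, and it is equivalent to

$$2e+2<4e/p. \tag{4.1}$$

Below, $c$ and $C$ denote positive constants depending only on $d,p,K$. The integer $k_0\ge2$ will be large in terms of them. For $k\ge k_0$ put

$$t_k=k^52^{-ek},\qquad n_k=\lfloor k^{-12}2^{2ek}\rfloor.$$

Then $\sum_kn_kt_k^2\le1$.

We define finite sets $\mathcal L_k$ and spaces $Z_k$ by induction. The set $\mathcal L_{k_0}$ consists of the constant function $2^{k_0-1}$. For $k>k_0$, let $\mathcal L_k$ be a finite set of norm one functionals on the $\ell_1$-sum $Z_{k_0}\oplus\dots\oplus Z_{k-1}$ such that $\max_{\ell\in\mathcal L_k}\ell(z)\ge\frac12\|z\|$ on that space. Let $Z_k$ be the space of families

$$z_{k,i,\ell}\in\mathbb R^2,\qquad1\le i\le n_k,\quad\ell\in\mathcal L_k,$$

with the $\ell_p$-norm of all their coordinates.

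Every $A^\perp$ contains $\ell_q^n$ uniformly, with the same constant $K$. Indeed, divide the coordinates of a larger copy into groups of size $|A|+1$, and choose in each group a nonzero vector annihilating $A$. Hence there is an admissible sequence with $E_k=0$ for $k<k_0$, and with $E_k^*$ $K$-isomorphic to $Z_k$ for $k\ge k_0$. We may thus apply Lemma 2.3 to the $\ell_1$-sum $Z$ of the $Z_k$, with the constants in (2.2) multiplied by $C$.

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^2$. Put

$$P_{k,i}=\sum_{\ell\in\mathcal L_k}\ell(z)^e|z_{k,i,\ell}|^2,\qquad S_{k,i}=\sum_{\ell\in\mathcal L_k}(1+\ell(z)^2)^m|z_{k,i,\ell}|^2,$$

$$F=\sum_{k,i}\big[(t_k-P_{k,i})^2+S_{k,i}^2\big].$$

Since $\sum|z_{k,i,\ell}|^2\le\|z\|^2$, the families $(P_{k,i})$ and $(S_{k,i})$ are continuous polynomial maps from $Z$ to $\ell_1$, of degree at most $e+2$. Hence $F\ge0$ is a continuous polynomial of degree at most $d$, and $F(0)\le1$.

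Suppose that $F(z)\le2$. Let $k\ge k_0$ be the least index for which the component of $z$ in $Z_{k_0}\oplus\dots\oplus Z_k$ has norm less than $2^k$. Then $|\ell(z)|\le2^k$ for all $\ell\in\mathcal L_k$, and some $\ell_0\in\mathcal L_k$ has $\ell_0(z)\ge2^{k-2}$. Moreover, for some $i$,

$$\sum_\ell|z_{k,i,\ell}|^2\le4^kn_k^{-2/p}.$$

By (4.1),

$$|P_{k,i}|+S_{k,i}\le C\,2^{(e+2)k}n_k^{-2/p}=o(t_k)\qquad(k\to\infty). \tag{4.2}$$

Let $u$ be a Euclidean unit vector in the coordinate plane $(k,i,\ell_0)$, orthogonal to $z_{k,i,\ell_0}$. Then $\|u\|\le2$, and the first derivatives of $P_{k,i}$ and $S_{k,i}$ along $u$ vanish. By (4.2), the term $(k,i)$ contributes to $F''(z)(u,u)$ the amount

$$-4(t_k-P_{k,i})\ell_0(z)^e+4S_{k,i}(1+\ell_0(z)^2)^m\le-2t_k\ell_0(z)^e\le-ck^5.$$

The only other terms that vary along $u$ are the terms $(k',i')$ with $k'>k$, and they vary only through the functionals $\ell$. Since $e-1\le2m$, the first two derivatives of $P_{k',i'}$ and $S_{k',i'}$ along $u$ are bounded in absolute value by $CS_{k',i'}$. These terms therefore contribute at most $CF(z)$. Altogether,

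$$F''(z)(u,u)\le C-ck^5.$$

If $k_0$ is large enough, this violates the second inequality of (2.2) with $\epsilon=1$ and $J=k$. Thus $f=F\circ Q$ has the required property. □

**Corollary 4.2.** *Let $X$ be an infinite-dimensional space $L^p(\mu)$ with $1\le p<2$, and let $d$ be even. All continuous polynomials on $X$ of degree at most $d$ which are bounded from below satisfy the second order principle if and only if $(d-2)(2-p)\le4$.*

*Proof.* Clarkson's inequality gives (1.2) with $K=2$, and $X^*$ contains each $\ell_q^n$ isometrically. Apply Theorems 3.1 and 4.1. □

A nonconstant polynomial bounded from below has even degree. So the largest admissible degree is $6$ for $1\le p<4/3$, it is $8$ for $4/3\le p<3/2$, it is $10$ for $3/2\le p<8/5$, and so on.

## 5. Remarks

The proof of Theorem 3.2 also shows that, for general smooth functions, the hypothesis of Borwein and Preiss cannot be weakened.

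**Proposition 5.1.** *If $X$ is not $2$-smoothable, then some nonnegative $C^\infty$-function on $X$ does not satisfy the second order principle.*

*Proof.* While constructing the admissible sequence, choose increasing integers $N_k\ge2^{k+15}$ such that (3.1) holds for $A=A_{2k-2}$. This is possible by Lemma 2.2. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define $F$ by (3.4), now with

$$\Lambda_\lambda=\big(\chi(\sigma_\lambda)^2+N_{j+1}^{-18}\big)^{-1},\qquad\lambda\in T_j.$$

On any bounded set, all but finitely many $\Lambda_\lambda$ are constants not exceeding $1$. So $F$ is $C^\infty$. The relations (3.5), $\inf F=0$ and (3.6) are unchanged, and it suffices to verify (3.7).

For near $\lambda\in T_j$, the function $\Lambda_\lambda$ is locally equal to $N_{j+1}^{18}$. For every $\lambda\in T_j$, differentiation gives

$$|\partial_uw_\lambda|+|\partial_u^2w_\lambda|\le Cr^{-j}\Lambda_\lambda w_\lambda.$$

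If $\lambda$ is not near, then $c_\lambda\ge2(W-1)+w_\nu-W/50\ge1/10$. The first inequality of (2.2), applied to block $2j$, gives $\sum_{\lambda\in T_j}\Lambda_\lambda w_\lambda c_\lambda^2=O(j^4)$. Since $\sum_jj^4r^{-j}<\infty$, (3.7) follows. □

**Remark 5.2.** Let $X$ be the $\ell_2$-sum of spaces $\ell_{p_j}^{n_j}$, where $p_j\uparrow2$ and $n_j^{1/p_j-1/2}\to\infty$. Then $p(X)=2$, but $X$ is not $2$-smoothable. On this space the principle holds for all continuous polynomials bounded from below and fails for a smooth function.

**Remark 5.3.** Let $X$ be a UMD space with $p(X)<2$. Cotype and martingale cotype agree for $X^*$ [7, Section 4.3]. By [11], the infimum $q$ of the cotypes of $X^*$ is therefore conjugate to $p(X)$. The Maurey–Pisier theorem [8] says that $X^*$ contains $\ell_q^n$ uniformly. Hence, for even $d$, the principle holds up to degree $d$ if $(d-2)(2-p(X))<4$, and fails if $(d-2)(2-p(X))>4$.

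**Remark 5.4.** The constant $440$ has not been optimized. We do not know the exact critical degree in every Banach space, and in particular we do not know it for $c_0$.
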